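\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\EE}{\mathrm{E}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\head}[1]{\smallskip\noindent{\bf #1}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\exc}{exc}
\DeclareMathOperator{\agr}{agr}

\begin{document}

\title{Loss of Control in Supervised Crowds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how accurate a crowd of $N$ workers can be kept by a supervisor who checks at most $s$ tasks and imposes penalties of at most $C$.
Tasks are i.i.d., and the numbers of tasks per worker and of workers per task are bounded.
Each worker chooses among finitely many evaluation methods of cost at most $c$.
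The methods are unknown to the supervisor, and they may be biased or rely on cheap features that other workers also see.
In this setting, the supervision trees of de Alfaro et al.\ can lose all accuracy after a bounded number of levels.
We prevent this by rewarding agreement with the level above and \emph{disagreement with the bottom level}.
For classification, and for bounded grades with a Lipschitz loss, every equilibrium in which workers optimize up to a slack $\eta$ then has average error within $O(\sqrt{(c+\eta L)/C+L/N})$ of the best the workers can attain, where $L=\lceil\log_2(N/s)\rceil$.
For binary tasks, when $N/s$ exceeds a fixed polynomial in $C/(c+\eta)$, we prove a matching lower bound for all one-round schemes with reports of bounded size, even if the checks depend on the reports.
Thus the effect of effort costs need not grow with the crowd, while the effect of imperfect optimization must.
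Finally, for exact optimizers and large $N$, we attain excess error $O(\sqrt{c/C})$ with a single check by a scheme that, for generic costs, is solvable by iterated strict dominance.
\end{abstract}

\section{Introduction}

Crowdsourcing is useful only if the supervisor does much less work than the crowd.
When penalties are bounded, direct checking does not scale, since the number of checks has to grow in proportion to the number of workers.
De Alfaro, Faella, Polychronopoulos and Shavlovsky \cite{dfps} proposed to delegate the checking.
They place the workers in a tree rooted at the supervisor, and penalize each worker for disagreeing with her parent on a shared task.
They prove that the incentive is preserved at every depth, in contrast with the \emph{loss of control} that, according to Williamson \cite{williamson}, limits the size of firms.

Their workers choose how much independent noise to add to the correct answer, and biases are assumed to average out.
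Evaluators, however, also choose what to look at.
A grader can attend to an argument or to its presentation, and an annotator can read a document or consult a language model.
Workers who make similar choices make similar mistakes.
Each level of a tree can then adopt a slightly cheaper standard than the level above, and these shifts add up.
We give an example in which all workers below a fixed depth are no more accurate than coin flips.

We ask whether such a loss of control is inherent in delegated supervision.
We allow each worker an arbitrary finite set of evaluation methods, with costs in $[0,c]$, and the supervisor does not know these sets.
The supervisor checks at most $s$ tasks, and penalties lie in $[0,C]$.
Workers best respond up to a slack $\eta\ge0$.
We measure the \emph{excess error}: the average, over the $N$ workers, of the gap between a worker's error and the error of her most accurate method.

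For binary tasks and one-round schemes, we determine the best possible guarantee.
It is
\begin{equation}\label{eq-law}
\Theta\left(\min\left\{1,\ \sqrt{\frac{c+\eta\ln(N/s)}{C}}\right\}\right).
\end{equation}
This assumes that tasks are i.i.d., that the tasks per worker, the workers per task and the size of a report are bounded, and that $N/s$ exceeds a fixed polynomial in $C/(c+\eta)$.
The upper bound also holds for any finite number of labels, and for bounded grades with a Lipschitz loss.

The size of the crowd multiplies the slack in (\ref{eq-law}), but it does not multiply the effort cost.
For exact optimizers, one check and penalties of order $c/\varepsilon^2$ give excess error $\varepsilon$ in every sufficiently large crowd, whatever methods the workers have.
For a fixed positive slack and fixed penalties, every one-round scheme eventually loses control as $N/s$ grows.

The scheme that attains (\ref{eq-law}) is a hierarchy in which each worker is told only her level.
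She is rewarded for agreeing with the level above, and for disagreeing with the bottom level.
If some level differs from the bottom, the next level is thereby paid to preserve the difference, and it lets the difference shrink only in exchange for a saving in effort.
These savings telescope to at most $c$, however deep the hierarchy is.
Since the bottom level does not differ from itself, it cannot differ much from the top.

This argument relies on a feedback loop, and hence on equilibrium play, whereas the tree of \cite{dfps} is solved by induction from the root.
Our second scheme removes the loop, by spreading nested online learning procedures over a large set of worker roles.
For exact optimizers and large $N$, it has excess error $O(\sqrt{c/C})$ with one check, and for generic costs it is solvable by iterated strict dominance.

\section{Related Work}

Supervision trees are analyzed in \cite{grading,dfps}.
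In \cite{grading}, a grader can distinguish submissions only through their true quality.
Goel and Faltings \cite{goel} also use a constant amount of ground truth, and propagate estimates of accuracy from worker to worker.
They assume that answers are independent given the correct answer, and that workers share many tasks.
We make none of these assumptions, and in exchange our guarantee is approximate.

Peer prediction \cite{mrz} pays workers according to the relation between their reports.
Dasgupta and Ghosh \cite{dg} subtract from the agreement on a shared task the agreement on different tasks.
Gao, Wright and Leyton-Brown \cite{gwl} show that cheap common signals undermine a large class of such mechanisms, even in the presence of spot checks.
The payment closest in form to ours is that of Yu and Zhang \cite{yz}, who use positive semidefinite scores and subtract the similarity to cheap sources that the supervisor can sample.
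Our supervisor does not know the cheap sources, and subtracts the agreement with the crowd itself.
The Hilbert space representation that we use is standard in the theory of kernel scores \cite{gr}.

Loss of control in firms is studied in \cite{williamson,cw}.
The use of ranks, and of privately assigned random ranks, to obtain a unique outcome appears in \cite{winter,hlr}.
Ichihashi, Li and Zou \cite{ilz} derive optimal dominance-solvable monitoring hierarchies when effort is binary and the tasks are related by a known Markov process.
In our problem the information structure is unknown and the penalties are capped.

Two of our proofs adapt known techniques.
Section~\ref{sec-dominance} builds on the Frank--Wolfe method \cite{fw} and its online version by Hazan and Kale \cite{hk}, with workers in the place of the optimization oracle.
The lower bound takes an equilibrium of a restricted game and bounds how far the influence of a rare event can spread, in the spirit of Kajii and Morris \cite{km}.
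Pei and Strulovici \cite{ps} apply the results of \cite{km} to costly information acquisition.

\section{Crowdsourcing Model}

\subsection{Workers and Supervision}

There are $N$ workers, and each receives an ordered list of $k\ge2$ distinct tasks.
Tasks have i.i.d.\ states $\omega$, drawn from an arbitrary probability space.
The state describes everything about a task, including its irrelevant features and the answer $Y(\omega)\in A$ that the supervisor would give.
An answer $r\in A$ has loss $\ell(r,Y)\in[0,1]$.
All maps are assumed measurable.

\head{Methods.}
A \emph{method} is a randomized map from the states of $k$ tasks to a report containing $k$ answers.
It describes both what the worker observes and what she chooses to say.
Each worker has her own finite set of methods, with costs in $[0,c]$.
Given the states and the chosen methods, reports are independent.
An \emph{environment} consists of the state distribution, the function $Y$, the methods and their costs.
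The workers know the environment, and the supervisor does not.

\head{Supervision.}
A (one-round) \emph{scheme} first draws, independently of the states, an assignment of tasks and a \emph{role} for each worker, from a finite set of roles.
Each task is assigned to at most $d$ workers; in particular, no golden task is shown to the entire crowd.
Each worker knows the scheme, but of its random choices she learns only her role.
After receiving the reports, the supervisor learns $Y$ on at most $s$ tasks, where $1\le s<N$.
She may choose these tasks adaptively, using the reports.
She then gives each worker a penalty in $[0,C]$, which may depend on everything she knows.

\head{Strategies.}
A \emph{player} is a pair of a worker and a role that she receives with positive probability.
Each player chooses a distribution over her methods.
A profile is an \emph{$\eta$-equilibrium} if no player can lower her expected sum of penalty and cost, conditional on her role, by more than $\eta$.
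Nash equilibria are the case $\eta=0$, and they exist because the game is finite.

\head{Accuracy.}
The error of a method is its expected loss, averaged over the $k$ tasks.
Its \emph{excess error} is its error minus the least error among the methods of the same worker.
The excess error of a profile is the expected excess error of a uniformly random worker.

\subsection{Discrete and Quantitative Tasks}\label{sec-tasks}

Our schemes compare answers through an agreement score.
We assume that there are maps $\phi,\psi$ from $A$ to a separable Hilbert space, a function $\ell_0$ and a constant $G$ such that
\[
\agr(r,r'):=\ip{\phi(r)}{\phi(r')}\in[0,1],\qquad
\ell(r,y)=\ell_0(y)+\ip{\phi(r)}{\psi(y)},\qquad \|\psi(y)\|\le G .
\]

\head{Discrete tasks.}
If $A$ is finite and $\ell$ is the $0$--$1$ loss, let $\phi(r)$ be the basis vector indexed by $r$, and let $\psi=-\phi$.
Then $\agr$ indicates equality, and $G=1$.

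\head{Quantitative tasks.}
If $A=[0,1]$ and $\ell$ is $G$-Lipschitz in $r$, let $\phi(r)=(\mathbf 1_{[0,r]},\mathbf 1_{(r,1]})$ and $\psi(y)=(\partial_r\ell(\cdot,y),0)$ in $L^2[0,1]\times L^2[0,1]$.
Then $\agr(r,r')=1-|r-r'|$.
The squared loss has $G=2$.

\smallskip
The \emph{signature} of a method is the function $\omega\mapsto\frac1k\sum_{j=1}^k\EE[\phi(r_j)\mid\omega_j=\omega]$, where $\omega_j$ and $r_j$ are the state and the answer of the $j$-th task.
For signatures $f,f'$ we write $\ip{f}{f'}=\EE_\omega\ip{f(\omega)}{f'(\omega)}$.
This is the expected agreement of two workers who share exactly one task, placed independently and uniformly in their lists.
In particular, it lies in $[0,1]$.
The error of a method with signature $f$ is $\EE\,\ell_0(Y)+\EE\ip{f(\omega)}{\psi(Y(\omega))}$.

A \emph{behavior} $x$ specifies a mixed method $x^u$ for every worker $u$.
Its signature, its cost $\cost(x)$ and its excess error $\exc(x)$ are the averages over the workers.
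Behaviors form a convex set, on which these three maps are affine.
Inside norms and inner products, a behavior or a mixed method stands for its signature.
For any two behaviors we then have
\begin{equation}\label{eq-basic}
\|x-x'\|^2\le2,\qquad |\exc(x)-\exc(x')|\le G\,\|x-x'\| .
\end{equation}

\section{Hierarchical Supervised Schemes}

\subsection{Drift in Supervision Trees}

In the binary scheme of \cite{dfps}, the supervisor is at level $0$, and each worker pays $C$ if she disagrees with her parent on their common task.
The following proposition shows that, once workers can choose what to evaluate, no value of $C$ protects a deep tree.

\begin{proposition}\label{prop-drift}
For all $c,C>0$ there is an environment with binary tasks, identical workers and costs in $[0,c]$ with the following property.
In every Nash equilibrium of a supervision tree, all workers at levels greater than $\lceil C/c\rceil$ have error $1/2$, although error $1/2-1/\pi$ is attainable.
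\end{proposition}

\begin{proof}
Let $\omega$ be a uniform angle, let $Y$ be the sign of $\cos\omega$, and put $m=\lceil C/c\rceil$.
Method $j\in\{0,\dots,m\}$ costs $c(1-j/m)$.
It answers each task independently by $\pm1$, with conditional mean $\cos(\omega-\alpha_j)$, where $\alpha_j=j\pi/(2m)$.
Methods $0$ and $m$ have errors $1/2-1/\pi$ and $1/2$.
Methods $j$ and $p$ disagree with probability $\frac12-\frac14\cos(\alpha_j-\alpha_p)$.

Suppose that $j<m$ and that the parent uses an index $p\ge j$.
Moving from $j$ to $j+1$ saves $c/m$ in effort.
It lowers the expected penalty if $p>j$, and raises it by at most $C\pi^2/(32m^2)<c/m$ if $p=j$.
By induction, workers at level $l\ge1$ use only indices at least $\min\{l-1,m\}$.
\end{proof}

\subsection{Supervision Charts}

We describe our schemes by saying which roles are compared with which.
Throughout, $L=\lceil\log_2(N/s)\rceil$, and distributions over roles are row vectors.

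\begin{definition}
A \emph{supervision chart} consists of a finite set of roles, a top role $0$, an entry distribution $\rho$ over the roles, and two nonnegative matrices $W^+,W^-$ indexed by the roles.
The matrix $P=W^++W^-$ has row sums at most $1/2$, and its row $0$ is zero.
Every role can be reached from the support of $\rho$ along positive entries of $P$, and reaching role $0$ takes at least $L$ steps.
\end{definition}

A chart defines a Markov chain on the roles.
From role $i$, the chain moves to $j$ by a \emph{positive link} with probability $W^+_{ij}$, and by a \emph{negative link} with probability $W^-_{ij}$.
With the remaining probability it restarts from $\rho$.
The expected numbers of visits between restarts form the vector $\rho\sum_{m\ge0}P^m$, whose total mass is at least $1$.
Normalizing it gives a stationary distribution $\nu$ of full support, with
\begin{equation}\label{eq-nu}
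\nu\le\rho\sum_{m\ge0}P^m\quad\text{entrywise.}
\end{equation}

The \emph{scheme of the chart} places the workers on a line in uniformly random order.
It assigns their roles by an independent run of the chain, started from $\nu$.
Consecutive workers share one task, all other tasks are unshared, and each list of tasks is shuffled independently.
A worker with a positive link to the next worker pays $C(1-\agr)$, computed on their shared task.
A worker with a negative link to the next worker pays $C\agr$.
For each of the first $s$ workers with role $0$, the supervisor checks a uniformly random task of that worker and charges her $C\ell$.
Nobody else pays.
This scheme has $d=2$, and only $N-1$ of its $kN$ evaluations are duplicates.

Given a profile, let $x_i$ be the behavior that lists what each worker would do in role $i$.
The excess error of the profile is $\sum_i\nu_i\exc(x_i)$.
The next lemma contains everything we need about incentives.

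\begin{lemma}\label{lem-chart}
Let $W=W^+-W^-$.
In every $\eta$-equilibrium of the scheme of a chart, $\exc(x_0)\le2(c+\eta)/C$.
Moreover, for every role $i\ne0$ and every behavior $x$,
\begin{equation}\label{eq-ic}
C\Big\langle x_i-x,\ \sum_jW_{ij}x_j\Big\rangle\ \ge\ \cost(x_i)-\cost(x)-\eta-\frac{C}{2N}.
\end{equation}
\end{lemma}

\begin{proof}
Let $X$ be the number of workers with role $0$.
After the $s$-th such worker, the chain restarts at most $N$ times.
Each run between restarts visits role $0$ at most once, and does so with probability at most $2^{-L}\le s/N$.
Hence $\EE(X-s)_+\le s\Pr[X\ge s]\le\EE\min\{X,s\}$.
By symmetry, a worker with role $0$ is checked with probability $p=\EE\min\{X,s\}/\EE X\ge1/2$.
Her expected penalty is $pC$ times her error.
Comparing her strategy with her most accurate method gives the first claim.

Now let worker $u$ have role $i\ne0$.
By stationarity, her position is uniform given her role.
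With probability $1-1/N$ she is not last, and then the next worker is uniform among the other $N-1$.
So if she uses a method with signature $f$, her expected penalty is a constant minus
\begin{equation}\label{eq-payoff}
C\Big\langle f,\ \sum_jW_{ij}\,\frac1N\sum_{u'\ne u}x_j^{u'}\Big\rangle
=C\Big\langle f,\ \sum_jW_{ij}\big(x_j-x_j^u/N\big)\Big\rangle .
\end{equation}
Consider her deviation from $x_i^u$ to $x^u$.
The terms $x_j^u/N$ affect its value by at most $C/(2N)$, because $|\ip{x_i^u-x^u}{x_j^u}|\le1$ and $\sum_j|W_{ij}|\le1/2$.
Averaging the equilibrium conditions over $u$ gives (\ref{eq-ic}).
\end{proof}

\subsection{The Feedback Hierarchy}

The \emph{feedback hierarchy} is the chart whose roles are the levels $0,\dots,L$, whose entry distribution is concentrated on level $L$, and whose nonzero weights are
\[
W^+_{l,l-1}=W^-_{l,L}=1/4,\qquad l=1,\dots,L .
\]
It does not depend on $c$ or $\eta$.
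As in \cite{dfps}, a worker is told only her level, which takes $O(\log\log N)$ bits.
The following theorem bounds the error at all levels.

\begin{theorem}\label{th-feedback}
For the tasks of Section~\ref{sec-tasks}, in every environment with costs in $[0,c]$ and every $\eta$-equilibrium of the feedback hierarchy, each level $l$ satisfies
\[
\exc(x_l)\ \le\ \frac{2(c+\eta)}{C}+2G\sqrt{\frac{8(c+\eta L)}{C}+\frac{4L}{N}} .
\]
The same bound therefore holds for the excess error of the profile.
\end{theorem}

\begin{proof}
Let $D_l=\|x_l-x_L\|^2$.
For $l\ge1$, apply (\ref{eq-ic}) to role $l$ with $x=x_{l-1}$; that is, let each worker consider acting as she would one level higher.
This gives
\begin{align*}
D_l-D_{l-1}&=2\ip{x_l-x_{l-1}}{x_{l-1}-x_L}+\|x_l-x_{l-1}\|^2\\
&\ge\frac8C\big(\cost(x_l)-\cost(x_{l-1})-\eta\big)-\frac4N .
\end{align*}
We sum these inequalities over the levels $l+1,\dots,L$.
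The costs telescope and $D_L=0$, so $D_l\le8(c+\eta L)/C+4L/N$ for every $l\ge0$.
Finally, $\|x_l-x_0\|\le\sqrt{D_l}+\sqrt{D_0}$, and the result follows from (\ref{eq-basic}) and the first part of Lemma~\ref{lem-chart}.
\end{proof}

\section{Dominance-Solvable Schemes}\label{sec-dominance}

In the feedback hierarchy, the upper levels must anticipate the bottom level, which in turn responds to them.
In this section we construct a chart with no such cycles, for $s=1$ and $\eta=0$.
Each level is replaced by a learning procedure.
In every step, the procedure proposes a behavior, passes it to a fresh copy of all the lower levels, and corrects the next proposal according to what comes out at the bottom.
The steps only index the roles: workers still report simultaneously, and most roles are not realized in a given run.

\head{The construction.}
A \emph{team} is a distribution over roles.
Given a profile, it also stands for the corresponding mixture of the behaviors $x_i$.
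Let
\[
n=\lceil LC/c\rceil,\qquad \beta=1/n,\qquad T=n^2,\qquad \gamma=1/n^2,\qquad J=n^4 .
\]
The procedure $\mathrm{Relay}(l,q)$ takes a team $q$ of roles of level $l$, and returns a team of roles of level $L$.
If $l=L$, it returns $q$.
Otherwise it performs the following steps for $t=1,\dots,T$, and returns $\frac1T\sum_tz_t$.
\begin{enumerate}
\item For $j=1,\dots,J$, create a role $v_{t,j}$ of level $l+1$ with \emph{target} $g_{t-1}+e_{t,j-1}$, where
\[
g_t=\sum_{t'=1}^{t}\beta(1-\beta)^{t-t'}(q-z_{t'}),\qquad
e_{t,j}=\sum_{j'=1}^{j}\gamma(1-\gamma)^{j-j'}(q-v_{t,j'}).
\]
The terms of the target involving $q$, divided by $8$, form the row of $W^+$ of this role.
The subtracted terms, divided by $8$, form its row of $W^-$.
\item Let $y_t=\frac1J\sum_jv_{t,j}$ and $z_t=\mathrm{Relay}(l+1,y_t)$.
\end{enumerate}
The \emph{relay chart} consists of role $0$, at level $0$, and of the roles created by calling $\mathrm{Relay}$ on this role.
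Its entry distribution $\rho$ is the returned team, which is uniform on the roles of level $L$.

This is a supervision chart.
The row sums of $P$ are at most $4/8$, and a link lowers the level by at most one.
Every role of level $l<L$ belongs to the input team of some call, and is linked from the role $v_{1,2}$ of that call, so all roles are reachable.
In addition, \emph{every link points to a role created earlier}.

\head{The analysis.}
Let $\kappa(x)=8\cost(x)/C$.
The next lemma states that the proposals $y_t$ satisfy, on average, the inequality that was used in Theorem~\ref{th-feedback}.
It is proved in Appendix~\ref{app-learning}.

\begin{lemma}\label{lem-learning}
Let $0<c\le C/8$ and $N\ge n^2$.
In every Nash equilibrium, each call $\mathrm{Relay}(l,q)$ with $l<L$ satisfies
\[
\frac1T\sum_{t=1}^T\Big(\kappa(y_t)-\ip{y_t-q}{q-z_t}\Big)\ \le\ \kappa(q)+\frac{20}{n}.
\]
\end{lemma}

For fixed $c$ and $C$, the condition $N\ge n^2$ holds for all large $N$.
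We obtain the following guarantee.

\begin{theorem}\label{th-relay}
Consider the tasks of Section~\ref{sec-tasks}, with $s=1$, $0<c\le C/8$ and $N\ge\lceil LC/c\rceil^2$.
The scheme of the relay chart has the following properties in every environment with costs in $[0,c]$.
\begin{enumerate}
\item[(a)] Every Nash equilibrium has excess error at most $4c/C+30\,G\sqrt{c/C}$.
\item[(b)] If the vector of costs avoids a finite union of hyperplanes, determined by the scheme and the rest of the environment, then exactly one profile survives iterated elimination of strictly dominated methods.
It is also the only coarse correlated equilibrium of the game among the players.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We first prove, by downward induction on $l$, that the output $z$ of each call $\mathrm{Relay}(l,q)$ satisfies
\begin{equation}\label{eq-relay}
\tfrac12\|q-z\|^2+\kappa(z)\le\kappa(q)+20(L-l)/n .
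\end{equation}
For $l=L$ we have $z=q$.
For $l<L$, expanding $\|y_t-z_t\|^2$ and using the inductive hypothesis gives
\begin{align*}
\tfrac12\|q-z_t\|^2+\kappa(z_t)
&\le\tfrac12\|y_t-z_t\|^2+\kappa(z_t)-\ip{y_t-q}{q-z_t}\\
&\le\kappa(y_t)-\ip{y_t-q}{q-z_t}+20(L-l-1)/n .
\end{align*}
We average over $t$.
Lemma~\ref{lem-learning} and the convexity of the left side yield (\ref{eq-relay}).

Let $\mu_l$ be the uniform team on the roles of level $l$.
It is the average of the inputs of the calls at level $l$, and $\rho=\mu_L$ is the average of their outputs.
By (\ref{eq-relay}) and convexity, $\frac12\|\mu_l-\mu_L\|^2\le8c/C+20L/n\le28c/C$ for all $l$.
Since $\mu_0=x_0$, Lemma~\ref{lem-chart} and (\ref{eq-basic}) give
\begin{equation}\label{eq-level}
\exc(\mu_l)\le2c/C+2G\sqrt{56c/C}.
\end{equation}

It remains to pass from the teams $\mu_l$ to $\nu$.
The geometric weights in $g_t$ sum to at most $1$, both over $t'$ for fixed $t$ and over $t$ for fixed $t'$.
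The same holds for $e_{t,j}$.
So the average row of $P$, over the roles $v_{t,j}$ of one call, is at most $\frac18(2q+\frac1T\sum_ty_t+\frac1T\sum_tz_t)$ entrywise.
Averaging over calls, we get
\[
\mu_lP\le\tfrac18(2\mu_{l-1}+\mu_l+\mu_L)\quad(l\ge1),\qquad \mu_0P=0 .
\]
Hence $\rho P^m$ is dominated by a nonnegative combination of the $\mu_l$ of total weight at most $2^{-m}$.
By (\ref{eq-nu}), $\nu$ is dominated by such a combination of total weight at most $2$.
Excess errors are nonnegative, so that of the profile is at most twice the bound (\ref{eq-level}).
This proves (a), as $4\sqrt{56}<30$.

(b) If a player is indifferent between two methods against a given pure profile, then the costs of these methods differ by a specific number.
We exclude these finitely many hyperplanes, and take the roles in order of creation.
The payoff of a player with role $0$ depends only on her own method.
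By (\ref{eq-payoff}), the payoff of any other player depends only on her own method and on players with earlier roles.
Once each of those has a single remaining method, she has a unique best method, which strictly dominates her other methods.
The same induction shows that every coarse correlated equilibrium assigns this method to her with probability one.
\end{proof}

The relay chart has at most $2JT^L=2n^{2L+4}$ roles.
For fixed $c$ and $C$, a role therefore takes $O(\log N\log\log N)$ bits to communicate.

\section{Limits of Supervised Schemes}

We now consider arbitrary one-round schemes for binary tasks with the $0$--$1$ loss.
A scheme may ask for additional messages: reports range over any set of $M$ elements, each of which specifies the $k$ answers, and every vector of answers can be reported.
In the environments that we construct, a worker may send any function of what she observes.
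The following theorem, proved in Appendix~\ref{app-lower}, treats the two terms of (\ref{eq-law}) separately.

\begin{theorem}\label{th-lower}
Fix any one-round scheme for binary tasks, with parameters $N,k,d,s,C$ and $M$.
\begin{enumerate}
\item[(a)] Let $0<c\le C$ and $N/s\ge4dC/c$.
There is an environment with identical workers and costs in $[0,c]$ in which every Nash equilibrium has excess error at least $\frac14\sqrt{c/(2kdC)}$.
\item[(b)] Let $0<\eta\le C$, and suppose that $H=\big\lfloor\ln\frac{N\eta^2}{72\,s\,d\,M\,C^2}\big\rfloor$ is at least $1$.
There is an environment with identical workers and zero costs that has an $\eta$-equilibrium with excess error at least
\[
\frac17\min\left\{1,\sqrt{\frac{\eta H}{12\,k\,d\,C}}\right\}.
\]
\end{enumerate}
\end{theorem}

In particular, if $\eta>0$ and $C,k,d,M$ are fixed, no scheme guarantees an excess error below $1/7$ once $N/s$ is large.
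Combining the theorem with the feedback hierarchy gives the optimal rate.

\begin{corollary}\label{cor-law}
Fix $k,d\ge2$ and $M\ge2^k$.
There is a constant $R_0$ such that the following holds whenever $c,\eta\ge0$, $0<c+\eta\le C$ and $N/s\ge\max\{R_0,(C/(c+\eta))^4\}$.
For binary tasks, the infimum over one-round schemes of the worst excess error, over environments with costs in $[0,c]$ and their $\eta$-equilibria, is given by (\ref{eq-law}), with constants depending only on $k$ and $d$.
\end{corollary}

\begin{proof}
Let $R=N/s$, so that $(c+\eta)/C\ge R^{-1/4}$.
For large $R$ this exceeds $L/N$, and Theorem~\ref{th-feedback} gives the upper bound.
If $c\ge\eta\ln R$, then $c/C\ge R^{-1/4}/2\ge4d/R$ for large $R$, and Theorem~\ref{th-lower}(a) gives the lower bound.
Otherwise $\eta/C\ge R^{-1/4}/(2\ln R)$.
Then $H\ge\frac14\ln R$ for large $R$, and Theorem~\ref{th-lower}(b) applies.
\end{proof}

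\head{Must the roles be random?}
Theorem~\ref{th-feedback} compares what the same worker would do at two different levels.
The next corollary shows that, if each worker's role is fixed in advance, the logarithm multiplies the effort cost as well.

\begin{corollary}
Let $0<c\le C$, and suppose that a scheme gives each worker a deterministic role.
If $H\ge1$ for $\eta=c$, then the bound of Theorem~\ref{th-lower}(b), with $\eta=c$, holds for an exact Nash equilibrium of some environment with heterogeneous workers and costs in $[0,c]$.
\end{corollary}

\begin{proof}
Take the $c$-equilibrium of Theorem~\ref{th-lower}(b).
Each worker has one role, and hence one mixed method.
Add this mixture to her set as a free method, and give all her other methods cost $c$.
The profile becomes a Nash equilibrium, and its excess error is unchanged.
\end{proof}

\section{Conclusions}

For discrete tasks and bounded grades, a supervisor who does not know how workers evaluate can keep a large crowd of exact optimizers nearly as accurate as possible, on average, with one check and bounded penalties.
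It suffices to assign levels at random, and to reward agreement with the level above and disagreement with the bottom.
If workers optimize only approximately, then penalties proportional to $\log(N/s)$ are necessary and sufficient for a fixed small excess error, for binary tasks and one-round schemes with bounded redundancy and report size.

The guarantees assume that workers know the environment, act non-cooperatively, and do not learn with whom they are compared.
They do not cover side payments.
The relay chart shows that dominance solvability is possible, but its chain of eliminations is very long, and we do not know whether polylogarithmically many roles suffice.
It is also open whether schemes with several rounds of assignments can avoid the logarithm in (\ref{eq-law}).

\appendix

\section{Proof of Lemma~\ref{lem-learning}}\label{app-learning}

The assumptions give $\kappa\in[0,1]$ and $4/N\le4/n^2$.
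By (\ref{eq-ic}), every behavior $x$ satisfies
\begin{equation}\label{eq-oracle}
\ip{v_{t,j}-x}{g_{t-1}+e_{t,j-1}}\ge\kappa(v_{t,j})-\kappa(x)-4/n^2 .
\end{equation}
The vectors $q-g_t$ and $q-e_{t,j}$ are convex combinations of behaviors, so (\ref{eq-basic}) applies to them.

\head{The inner loop.}
Let $\zeta=9/n^2$.
We claim that, for every $t$ and every behavior $x$,
\begin{equation}\label{eq-vi}
\ip{y_t-x}{g_{t-1}+q-y_t}\ge\kappa(y_t)-\kappa(x)-\zeta .
\end{equation}
Fix $t$, write $v_j,e_j,y,g$ for $v_{t,j},e_{t,j},y_t,g_{t-1}$, and let $\bar e=\frac1J\sum_{j=1}^Je_{j-1}$.
We have $e_0=0$ and $e_j-e_{j-1}=\gamma(q-e_{j-1}-v_j)$, a vector of squared norm at most $2\gamma^2$.
Summing the increments of $e_j$ and of $\|e_j\|^2$ gives
\[
q-y-\bar e=\frac{e_J}{\gamma J},\qquad
0\le\|e_J\|^2\le2\gamma\sum_{j=1}^J\ip{q-e_{j-1}-v_j}{e_{j-1}}+2\gamma^2J .
\]
By the second relation and convexity, $\frac1J\sum_j\ip{q-v_j}{e_{j-1}}\ge\|\bar e\|^2-\gamma$.
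We write $v_j-x=(q-x)-(q-v_j)$ and average (\ref{eq-oracle}) over $j$, obtaining
\[
\ip{y-x}{g}+\ip{q-x-\bar e}{\bar e}\ge\kappa(y)-\kappa(x)-4/n^2-\gamma .
\]
By the first relation and (\ref{eq-basic}),
\[
\ip{q-x-\bar e}{\bar e}-\ip{y-x}{q-y}
=\ip{y-x-\bar e}{\bar e-(q-y)}\le2\sqrt2\cdot\frac{\sqrt2}{\gamma J}=\frac4{n^2}.
\]
The last two displays prove (\ref{eq-vi}).

\head{The outer loop.}
Define
\[
F(x,g)=\ip{x-q}{g}-\tfrac12\|x-q\|^2-\kappa(x)+\kappa(q),\qquad \Phi_t=F(y_t,g_{t-1}).
\]
Expanding the squares, (\ref{eq-vi}) becomes $F(x,g_{t-1})\le\Phi_t+\zeta-\frac12\|x-y_t\|^2$.
Let $\Delta_t=g_t-g_{t-1}=\beta(q-g_{t-1}-z_t)$, so that $\|\Delta_t\|^2\le2\beta^2$.
For every behavior $x$,
\begin{align*}
F(x,g_t)&\le\Phi_t+\zeta-\tfrac12\|x-y_t\|^2+\ip{x-y_t}{\Delta_t}+\ip{y_t-q}{\Delta_t}\\
&\le\Phi_t+\zeta+\beta^2+\beta\ip{y_t-q}{q-z_t-g_{t-1}} .
\end{align*}
We take $x=y_{t+1}$ for $t<T$, and $x=q$ for $t=T$, and sum over $t$.
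Since $F(q,g_T)=0$ and $\Phi_1\le\kappa(q)\le1$, we get
\[
\frac1T\sum_t\ip{y_t-q}{q-z_t}\ \ge\ \frac1T\sum_t\ip{y_t-q}{g_{t-1}}-\frac{\zeta+\beta^2}{\beta}-\frac1{\beta T}.
\]
Finally, (\ref{eq-vi}) with $x=q$ gives $\ip{y_t-q}{g_{t-1}}\ge\kappa(y_t)-\kappa(q)-\zeta$.
The error terms add up to $9/n^2+10/n+1/n\le20/n$. \qed

\section{Proof of Theorem~\ref{th-lower}}\label{app-lower}

Answers are $\pm1$.
Fix $\theta\in(0,1]$, and let $D=kd$.
A \emph{feature} is a function $a$ from states to $[-1,1]$.
A worker who \emph{looks at} $a$ observes, independently for each of her tasks, a sign with conditional mean $\theta a(\omega)$.
She then applies a \emph{reporting rule}, which is any function from her $k$ signs to reports.
We first bound the effect of changing the feature.

\begin{lemma}\label{lem-swap}
Fix the assignment, the roles, and the features and reporting rules of all workers other than $u$.
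Let $p$ range over the pairs formed by a task of $u$ and another worker on that task, and let $a_p$ be the feature of that worker.
Let $a$, $a'$ and $a'_p$ be features such that $\EE[a-a'\mid(a'_p)_p]=0$, all evaluated at one random state.
If $u$ keeps her reporting rule and looks at $a'$ instead of $a$, her expected penalty increases by at most
\[
C\Big(\theta^2\sum_p\EE|a_p-a'_p|+\Pr[\text{a task of $u$ is checked when she looks at $a$}]\Big).
\]
\end{lemma}

\begin{proof}
Consider one task of $u$, and restrict $p$ to this task.
Let $\epsilon$ be the sign seen by $u$, and let $\epsilon_p$ be the signs seen by the others.
Their joint law has density $\EE_\omega[(1+\theta\epsilon a)\Pi]$ with respect to uniform signs, where $\Pi=\prod_p(1+\theta\epsilon_pa_p)$.
Define $\Pi'$ in the same way from the $a'_p$.
Replacing $a$ by $a'$ changes the density, in absolute value, by
\[
\theta\,\big|\EE_\omega[(a-a')\Pi]\big|=\theta\,\big|\EE_\omega[(a-a')(\Pi-\Pi')]\big|\le2\theta\,\EE_\omega|\Pi-\Pi'| .
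\]
For fixed $\omega$ and uniform signs, the factors with different indices $p$ are independent, nonnegative and of mean one.
Replacing one factor at a time shows that $|\Pi-\Pi'|$ has mean at most $\theta\sum_p|a_p-a'_p|$.
So the two laws of the signs on this task are at total variation distance at most $\theta^2\sum_p\EE|a_p-a'_p|$.

Tasks are independent.
We couple the signs optimally on each task of $u$, and use the same states and signs on all other tasks, and the same randomness for the supervisor.
If all signs coincide, then so do the reports.
The two runs then give the same penalty, unless the supervisor checks a task of $u$ in the first run.
A union bound completes the proof.
\end{proof}

\head{Part (a).}
Let the state be a uniform sign $Y$, and let $\theta^2=c/(2DC)$.
A worker may look at $Y$ at cost $c$, or at the zero feature for free, with any reporting rule.
Suppose that a player uses a costly method with positive probability in a Nash equilibrium.
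Let $b$ be the probability that one of her tasks is checked when she does so.
Lemma~\ref{lem-swap} with $a=Y$ and $a'=a'_p=0$, averaged over the assignment, the roles and the others' methods, gives $c\le C(\theta^2D+b)$.
Thus $b\ge c/(2C)$.

At most $sd$ workers have a checked task.
The expected number of workers who use costly methods is therefore at most $2sdC/c\le N/2$.
All others have error $1/2$, while $(1-\theta)/2$ is attainable.
The excess error is at least $\theta/4$.

\head{Part (b): the environment.}
Let $\tau=\eta/(3C)$, $\lambda=1-1/H$ and $\theta^2=\min\{1,\tau H/(4D)\}$.
The state is a symmetric Markov chain of uniform signs $(\xi_0,\dots,\xi_H)$ with $\EE\,\xi_j\xi_{j+1}=\lambda$, and $Y=\xi_0$.
A method consists of an index $j$ and a reporting rule, and it looks at $\xi_j$.
All methods are free.
We will construct a profile in which players use higher indices the more remote they are from the checks.

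To \emph{raise} a method of index $j$ to $h$ means to leave it unchanged if $j\ge h$, and otherwise to replace $\xi_j$ by $\lambda^{h-j}\xi_h$.
In the latter case, the result is a mixture of methods of index $h$: the worker looks at $\xi_h$ and flips each sign independently with probability $(1-\lambda^{h-j})/2$.
For $j<h$ we have $\EE[\xi_j\mid\xi_h,\dots,\xi_H]=\lambda^{h-j}\xi_h$ and $\EE|\xi_j-\xi_h|=1-\lambda^{h-j}\le(h-j)/H$.
Suppose that the other workers on the tasks of $u$ use indices $j_p$.
Lemma~\ref{lem-swap}, with $a'_p=\xi_{\max\{j_p,h\}}$, shows that raising a method of $u$ to $h$ increases her expected penalty by at most
\begin{equation}\label{eq-raise}
C\Big(\frac{\theta^2}{H}\sum_p(h-j_p)_++\Pr[\text{a task of $u$ is checked under the original method}]\Big).
\end{equation}

\head{Distance from the checks.}
For a player $i$, let $\pi_i$ be the probability that her worker receives her role, so that $\sum_i\pi_i=N$.
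Conditional on this event, let $Q_{ii'}$ be the expected number of tasks that she shares with player $i'$; this number is zero when $i'$ is not realized or belongs to the same worker.
The rows of $Q$ sum to at most $D$, and $\pi_iQ_{ii'}=\pi_{i'}Q_{i'i}$.
Hence $\pi Q\le D\pi$ entrywise.

Given a profile, let $b_i$ be the sum, over the $M$ possible reports, of the probability that a task of $i$ is checked if she always sends that report.
Under any method of $i$, one of her tasks is checked with probability at most $b_i$.
Indeed, once the states, the other reports and the randomness of the scheme are fixed, this event depends only on her report, and its indicator is at most the sum of the $M$ indicators.
Define
\[
V=\sum_{m\ge0}\Big(\frac{Q}{2D}\Big)^m\Big(b+\frac sN\mathbf 1\Big).
\]
This vector is positive, depends continuously on the profile, and satisfies
\begin{equation}\label{eq-potential}
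V\ge b,\qquad QV\le2DV,\qquad \sum_i\pi_iV_i\le2\Big(\sum_i\pi_ib_i+s\Big).
\end{equation}
The \emph{depth} of player $i$ is the point of $[0,H]$ nearest to $\ln(\tau/V_i)$.

\head{The profile.}
A mixed method $\sigma_i$ and a number $t_i\in[0,H]$ define a strategy for player $i$ as follows.
With probability $\tau$ she sends a uniformly random report, which we regard as a mixture of methods of index $H$.
Otherwise she draws a method from $\sigma_i$ and raises it to an independent random integer $h_i\in\{\lfloor t_i\rfloor,\lceil t_i\rceil\}$ of mean $t_i$.
This strategy is continuous in $(\sigma_i,t_i)$ and affine in $\sigma_i$.

Map $(\sigma,t)$ to the set of pairs $(\sigma',t')$ that satisfy two conditions for every $i$.
First, $t'_i$ is the depth of $i$ in the profile defined by $(\sigma,t)$.
Second, $\sigma'_i$ minimizes the expected penalty of the strategy defined by $(\sigma'_i,t_i)$ against that profile.
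This correspondence has a closed graph and nonempty convex values, on a compact convex set of finite dimension.
By Kakutani's theorem it has a fixed point, and we take the corresponding profile.

\head{The profile is an $\eta$-equilibrium.}
We claim that raising any method of $i$ to $h_i$ increases her expected penalty by at most $2C\tau$.
If $t_i=0$, raising has no effect.
If $t_i>0$, then $b_i\le V_i<\tau$.
Moreover, every player $i'$ uses only indices at least $t_{i'}-1$, we have $h_i\le t_i+1$, and
\[
t_i-t_{i'}\le\big(\ln(V_{i'}/V_i)\big)_+\le V_{i'}/V_i .
\]
By (\ref{eq-potential}), the sum in (\ref{eq-raise}) has expectation at most $\sum_{i'}Q_{ii'}(V_{i'}/V_i+2)\le4D$.
The claim follows, since $4D\theta^2/H\le\tau$.

The raised version of $\sigma_i$ is optimal among raised methods, so it is within $2C\tau$ of every method.
The random reports add at most $C\tau$ to the expected penalty.
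Thus no deviation gains more than $3C\tau=\eta$.

\head{The profile is inaccurate.}
Because of the random reports, a task of player $i$ is checked with probability at least $\tau b_i/M$.
At most $sd$ workers have a checked task, so $\sum_i\pi_ib_i\le sdM/\tau$.
By (\ref{eq-potential}), $\sum_i\pi_iV_i\le4sdM/\tau$.
If $t_i<H$, then $V_i>\tau\mathrm e^{-H}$.
By Markov's inequality and the definition of $H$,
\[
\sum_{i:\,t_i<H}\pi_i\le\frac{4sdM\,\mathrm e^{H}}{\tau^2}\le\frac N2 .
\]
In expectation, then, at least half of the workers look at $\xi_H$.
The sign that such a worker sees on a task has correlation $\theta\lambda^H\le\theta/\mathrm e$ with $Y$, and her other signs are independent of that task.
Her error is at least $(1-\theta/\mathrm e)/2$, while looking at $\xi_0$ attains $(1-\theta)/2$.
The excess error of the profile is at least $\theta(1-1/\mathrm e)/4>\theta/7$. \qed

\end{document}
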